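\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\VR}{VR}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Sparse and Volatile Mean-Reverting Portfolios Can Hide among Random Walks: A Quadratic Threshold under Bipartite Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical arbitrage looks for a volatile, mean-reverting portfolio that uses only $k$ of $N$ assets. We ask how many observations $T$ are needed to find a mean-reverting portfolio when such a sparse one exists. We consider Gaussian markets whose returns decorrelate at the speed $\theta$ at which the portfolio reverts. We fix the volatility level and measure success by the population variance ratio. Let $N\ge k^4$, with $N$ and $1/\theta$ polynomial in $k$. Then $\theta T$ of order $k\log N$ is necessary, and it is sufficient for a global minimizer of the sparsity- and volatility-constrained quadratic program with variance-ratio matrices. Its semidefinite relaxation finds a possibly dense portfolio when $\theta T$ is of order $k^2\log N$. Our main result is that, under the unbalanced bipartite planted clique conjecture, no polynomial-time method lowers the exponent $2$. We construct a market that contains an exactly cointegrated, volatile, $k$-sparse portfolio and is computationally indistinguishable from independent random walks as long as $\theta T\le k^{2-\varepsilon}$. For fixed $\theta$, its prices can be taken to follow a first-order vector autoregression. Throughout this period, efficient trading strategies earn no more than chance, while an informed trader earns a steady profit.
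\end{abstract}

\section{Introduction}\label{sec:intro}

A portfolio whose value returns to a fixed level can be traded at a profit, and cointegration theory supplies the classical tools for locating one \cite{EG,Joh}. In practice the portfolio should also hold few assets and fluctuate enough to cover its costs \cite{dA,CdA}. These requirements lead to the problem
\begin{equation}\label{eq:P}
(P):\qquad \min_{x\in\R^N}\ x^\top Mx\qquad\text{subject to}\qquad x^\top Ax\ge\phi,\quad x^\top x=1,\quad \|x\|_0\le k .
\end{equation}
Here $M$ measures persistence, $A$ measures volatility, and both are estimated from $T$ observations. Cuturi and d'Aspremont \cite{CdA} relax $(P)$ to a semidefinite program (SDP) with an $\ell_1$ penalty. The constrained form of that relaxation is
\begin{equation}\label{eq:SDP}
\min_{Y\succeq0}\ \tr(MY)\qquad\text{subject to}\qquad \tr(AY)\ge\phi,\quad \tr(Y)=1,\quad \|Y\|_1\le k .
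\end{equation}
Mousavi and Shen \cite{MS} observe that the relaxation comes with no guarantee. They propose a penalty decomposition method followed by a greedy search, and prove subsequential convergence to a stationary point under a constraint qualification. Neither paper determines when the computed portfolio really is mean-reverting, or how much a better algorithm could gain.

This paper answers both questions for a class of mixing Gaussian markets. Suppose that some $k$-sparse portfolio of constant volatility reverts at speed $\theta$, so that the sample covers about $\theta T$ of its half-lives. We ask for any portfolio whose true variance ratio \cite{LM} is small. For $N\ge k^4$, with $N$ and $1/\theta$ polynomial in $k$, we prove the following.
\begin{itemize}
\item Without a limit on computation, order $k\log N$ half-lives are necessary and sufficient. A global minimizer of $(P)$ attains this bound.
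\item In polynomial time, order $k^2\log N$ half-lives suffice. The portfolio is obtained by rounding a solution of \eqref{eq:SDP}, and it may be dense.
\item Under the unbalanced bipartite planted clique conjecture of Brennan and Bresler \cite{BB}, $k^{2-\varepsilon}$ half-lives do not suffice for any polynomial-time algorithm. Such an algorithm cannot even tell the market from $N$ independent random walks.
\end{itemize}
The first two statements follow from standard arguments once $M$ and $A$ are taken to be the long-horizon and one-period sample covariances of returns. The papers \cite{CdA,MS} use instead the Box--Tiao matrix \cite{BT} and the covariance of prices; the former is undefined when $T<N$. The third statement is the main contribution. It applies to every efficient choice of $M$ and $A$ and every efficient solver, including any polynomial-time implementation of the method in \cite{MS}.

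The closest earlier work concerns independent samples. Berthet and Rigollet \cite{BR} derived a $k$-versus-$k^2$ gap for sparse principal components from planted clique, and many reductions followed \cite{MW,GMZ,BBH}. These plant an elevated mean, an excess variance or a weak correlation. Cointegration requires a sparse direction whose long-run variance is \emph{zero}. Brennan and Bresler \cite{BB} give a reduction that lowers the variance in a sparse direction, but only by a vanishing fraction. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} and Buhai, Ding and Tiegel \cite{BDT} study the regime in which almost all of the variance is removed. They assume its hardness and support the assumption with lower bounds for restricted algorithms, and \cite{BDT} points out that the reduction of \cite{BB} does not reach it. We obtain zero variance by a reduction, using a different covariance from their single spike. The new idea is to chain several undetectable couplings so that their effects multiply.

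Computational notions of market efficiency were proposed by Hasanhodzic, Lo and Viola \cite{HLV}, and planted subgraphs were used to study derivatives by Arora, Barak, Brunnermeier and Ge \cite{ABBG}. We are not aware of an earlier reduction that locates the computational sample threshold for sparse cointegration.

Section~\ref{sec:model} states the results and proves the upper bounds. Sections~\ref{sec:one} and~\ref{sec:two} carry out the two stages of the construction. Section~\ref{sec:lower} derives the lower bounds for portfolio selection and trading.

\medskip
\noindent{\it Notation.} The indicator vector of a set $S$ is $\one_S$, and $e_i$ is the $i$th coordinate vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_1=\sum_{i,j}|Y_{ij}|$. A random vector or matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. The letters $c$ and $C$ denote positive absolute constants.

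\section{Sample Thresholds of the Mean-Reverting Problem}\label{sec:model}

\subsection{Market Model and Main Results}

A \emph{market} is a centered stationary Gaussian sequence of returns $r_t=X_t-X_{t-1}\in\R^N$, where $X_t$ is the price vector. An algorithm observes $r_1,\dots,r_T$. For a horizon $q\in\mathbb N$ and a portfolio $x\in\R^N$, define
\[
\Sigma_q:=\frac1q\Cov(r_1+\dots+r_q),\qquad V_q(x):=x^\top\Sigma_qx,\qquad \VR_q(x):=\frac{V_q(x)}{V_1(x)},
\]
with $\VR_q(x):=\infty$ if $V_1(x)=0$. A random walk has variance ratio $\VR_q=1$. A smaller ratio can be traded: holding $-x^\top(X_{t-1}-X_0)$ units of $x$ in the periods $t=1,\dots,q$ has expected profit $\frac q2V_1(x)(1-\VR_q(x))$.

Let $N\ge2$, $\theta\in(0,1/2]$, $\rho:=1-\theta$ and $\phi\in(0,1]$. The class $\Mcal(N,k,\theta,\phi)$ consists of the markets with the following properties.
\begin{itemize}
\item[(A1)] \emph{Mixing.} If $j\ge0$, $f$ is a linear function of $(r_i)_{i\le t}$, and $g$ is a linear function of $(r_i)_{i>t+j}$, then $|\Cov(f,g)|\le\rho^j\sqrt{\Var f\,\Var g}$.
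\item[(A2)] \emph{Scale.} $V_q(e_i)\le2$ for all $i$ and $q$.
\item[(A3)] \emph{A sparse, volatile, mean-reverting portfolio.} There is a unit vector $\beta$ with $\|\beta\|_0\le k$ and $2\phi\le V_1(\beta)\le8\phi$ such that $\beta^\top r_t=z_t-z_{t-1}$. The spread $(z_t)$ is a centered stationary Gaussian first-order autoregression with coefficient $\rho$.
\end{itemize}
No condition number is assumed, and $\beta$ need not be unique. Since $V_q(\beta)=2(1-\rho^q)\Var(z_0)/q$, we have
\begin{equation}\label{eq:beta}
V_1(\beta)=2\theta\Var(z_0),\qquad V_q(\beta)\le\frac{V_1(\beta)}{q\theta}\le\frac{8\phi}{q\theta}.
\end{equation}

Algorithms may be randomized and nonuniform. As is customary for Gaussian reductions, they compute with real numbers and can sample normal variables; see \cite{MW} for a discussion of discretization. Two sequences of random inputs are \emph{indistinguishable} if the probabilities with which any polynomial-time algorithm accepts them differ by $o(1)$. Our only unproved hypothesis is the bipartite planted clique conjecture \cite[Conjecture 2.3]{BB}, in the following form.

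\begin{assumption}[Unbalanced bipartite planted clique]\label{ass:bpc}
Let $n,d\to\infty$ be polynomially related, and let $\kappa=o(\sqrt n)$ and $\kappa'=o(\sqrt d)$. An $n\times d$ matrix of independent fair bits is indistinguishable from such a matrix in which a uniformly random $\kappa\times\kappa'$ submatrix is overwritten with ones.
\end{assumption}

The computational lower bounds concern the regime
\begin{equation}\label{eq:regime}
k\to\infty,\qquad k^4\le N\le k^D,\qquad k^{-D}\le\theta\le\tfrac12,\qquad \theta T\le k^{2-\varepsilon},
\end{equation}
where $D\ge4$ and $\varepsilon\in(0,1)$ are arbitrary constants.

\begin{theorem}[A hidden portfolio]\label{thm:hide}
Suppose that Assumption~\ref{ass:bpc} and \eqref{eq:regime} hold. For all large $k$, there is a probability distribution on $\Mcal(N,k,\theta,1/4)$ such that the returns $r_1,\dots,r_T$ of a market drawn from it are indistinguishable from independent $\mathcal N(0,I_N)$ vectors.

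If moreover $T\le k^{2-\varepsilon}$, these markets can be chosen of the error-correction form
\begin{equation}\label{eq:vecm}
X_t-X_{t-1}=\alpha\beta^\top X_{t-1}+\nu_t,\qquad \beta^\top\alpha=-\theta,
\end{equation}
where $\alpha\in\R^N$ and the $\nu_t$ are independent, identically distributed, nondegenerate Gaussian vectors.
\end{theorem}

For fixed $\theta$, the extra condition on $T$ follows from \eqref{eq:regime} after halving $\varepsilon$.

To state the thresholds, cut the sample into $m=\lfloor T/p\rfloor$ consecutive blocks of length $p$. Let $\Delta_1,\dots,\Delta_m$ be the sums of the returns over these blocks, and put $\widehat\Sigma_p:=(pm)^{-1}\sum_i\Delta_i\Delta_i^\top$.

\begin{theorem}[Sample thresholds]\label{thm:main}
Fix $\eta\in(0,1/2]$, and let $q:=\lceil10^6/(\eta\theta)\rceil$, $M:=\widehat\Sigma_q$ and $A:=\widehat\Sigma_1$. Call a portfolio $x$ \emph{successful} if $\VR_q(x)\le\eta$.
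\begin{itemize}
\item[(i)] Let $\theta T\ge C\eta^{-1}k\log N$. In every market of $\Mcal(N,k,\theta,\phi)$, with probability at least $0.9$, the problem $(P)$ is feasible and all its global minimizers are successful.
\item[(ii)] Let $\theta T\ge C\eta^{-3}\phi^{-2}k^2\log N$. In every market of $\Mcal(N,k,\theta,\phi)$, with probability at least $0.9$, the program \eqref{eq:SDP} has a solution $\widehat Y$ and the possibly dense portfolio $x\sim\mathcal N(0,\widehat Y)$ is successful.
\item[(iii)] Let $k\ge512$, $N\ge k^4$ and $\theta T\le(k\log N)/200$. Every estimator is successful with probability at most $0.1$ in some market of $\Mcal(N,k,\theta,1/4)$.
\item[(iv)] Suppose that Assumption~\ref{ass:bpc} and \eqref{eq:regime} hold. Every polynomial-time algorithm is successful with probability $o(1)$ in some sequence of markets of $\Mcal(N,k,\theta,1/4)$, even if its output may be dense.
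\end{itemize}
\end{theorem}

\subsection{Guarantees for the Problem and Its SDP Relaxation}

Both upper bounds rest on one concentration estimate.

\begin{lemma}\label{lem:conc}
Suppose that (A1) holds and $1/\theta\le q\le T$. For $p\in\{1,q\}$, $x\in\R^N$ and $\tau\in(0,1]$,
\[
\Prob\big(|x^\top\widehat\Sigma_px-V_p(x)|>\tau V_p(x)\big)\le2\exp(-c\tau^2T/q).
\]
\end{lemma}

\begin{proof}
We may assume $V_p(x)>0$. By (A1), the correlation of $x^\top\Delta_i$ and $x^\top\Delta_j$ has absolute value at most $\rho^{p(|i-j|-1)}$ for $i\ne j$. The eigenvalues $\lambda_1,\dots,\lambda_m$ of their correlation matrix therefore sum to $m$ and are at most $1+2/(1-\rho^p)$. This bound is at most $3q$ for $p=1$ and at most $5$ for $p=q$. In both cases $m/\max_i\lambda_i\ge T/(10q)$.

The ratio $x^\top\widehat\Sigma_px/V_p(x)$ is distributed as $m^{-1}\sum_i\lambda_ig_i^2$ with $g$ standard. Bernstein's inequality \cite[Section 2.8]{Ver} bounds the probability in question by $2\exp(-c\tau^2m/\max_i\lambda_i)$.
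\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $p\in\{1,q\}$ and a support of size $k$. The sample form vanishes almost surely on the null space of $V_p$, so we may work modulo that space. The unit sphere of the norm $\sqrt{V_p}$ has a $1/4$-net of at most $9^k$ points. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum absolute value on the net \cite[Section 4.4]{Ver}.

Apply Lemma~\ref{lem:conc} with $\tau=1/4$, and take a union bound over the nets of at most $N^k$ supports. With probability at least $0.9$,
\[
\tfrac12V_p(x)\le x^\top\widehat\Sigma_px\le\tfrac32V_p(x)\qquad\text{for all $k$-sparse $x$ and $p\in\{1,q\}$}.
\]
On this event $\beta$ is feasible for $(P)$. By \eqref{eq:beta}, a minimizer $\widehat x$ satisfies $V_q(\widehat x)\le2\beta^\top M\beta\le24\phi/(q\theta)$. It also satisfies $V_1(\widehat x)\ge2\phi/3$. Hence $\VR_q(\widehat x)\le36/(q\theta)\le\eta$.
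\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:conc} to the vectors $e_i\pm e_j$ with $\tau=\phi/(4kq\theta)$. By (A2), $V_p(e_i+e_j)+V_p(e_i-e_j)\le8$. By polarization, with probability at least $0.99$ all entries of $M-\Sigma_q$ and $A-\Sigma_1$ have absolute value at most $2\tau$. On this event, whenever $\|Y\|_1\le k$, replacing $M$ by $\Sigma_q$ in $\tr(MY)$ or $A$ by $\Sigma_1$ in $\tr(AY)$ changes the value by at most $\phi/(2q\theta)$. Thus $\beta\beta^\top$ is feasible for \eqref{eq:SDP}, and \eqref{eq:beta} gives
\[
\tr(\Sigma_q\widehat Y)\le\frac{9\phi}{q\theta},\qquad \tr(\Sigma_1\widehat Y)\ge\frac\phi2 .
\]

Now draw $x\sim\mathcal N(0,\widehat Y)$. By Markov's inequality, $V_q(x)\le225\phi/(q\theta)$ with probability at least $0.96$. The ratio $V_1(x)/\tr(\Sigma_1\widehat Y)$ is distributed as $\sum_i\lambda_ig_i^2$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. For $a>0$, the exponential Markov inequality gives
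\[
\Prob\Big(\sum_i\lambda_ig_i^2\le a\Big)\le e^{1/2}\prod_i(1+\lambda_i/a)^{-1/2}\le\sqrt{ea}.
\]
Taking $a=1/2000$ yields $V_1(x)\ge\phi/4000$ with probability at least $0.96$. Altogether, $\VR_q(x)\le9\cdot10^5/(q\theta)\le\eta$ with probability at least $0.9$.
\end{proof}

These inequalities have slack, so it is enough to solve \eqref{eq:SDP} to inverse polynomial accuracy. The volatility constraint is what bounds the denominator $V_1(x)$ from below, and it is the reason that no condition number is needed.

\subsection{Overview of the Two-Stage Construction}

Suppose that $L+1$ disjoint baskets of assets receive the shocks
\[
g_0,\quad g_1+sg_0,\quad g_2+sg_1,\quad\dots,\quad g_L+sg_{L-1},
\]
where the $g_\ell$ are independent $\mathcal N(0,1)$ variables. The combination with weights $(-s)^{-\ell}$ telescopes to $(-s)^{-L}g_L$. For $s>1$ its variance is exponentially small in $L$. This is the familiar ill-conditioning of a bidiagonal matrix.

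Stage one shows that such a chain can be hidden with $s$ a small power of $k$. We remove the couplings one at a time by a hybrid argument, a standard device in cryptography \cite{GM}. The obstacle is that each basket takes part in two couplings, whereas a reduction can only simulate a coupling whose location it knows. We therefore place each basket inside a larger pool. The incoming coupling acts on the whole pool, so it reveals nothing about the position of the basket within the pool. That position remains available as the secret of the outgoing coupling. The large pools are the reason for using the unbalanced conjecture.

Stage two makes the small variance exactly zero. It then uses the shocks as permanent price changes, to which prices adjust gradually. A transitory noise supplies the volatility, and its size is chosen so that independent shocks would produce exact random walks.

\section{Stage One: A Hidden Chain of Couplings}\label{sec:one}

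In this section and in the proof of Theorem~\ref{thm:hide}, we assume \eqref{eq:regime} and take $k$ large. Set $\delta:=\varepsilon/8$ and
\[
n:=\lceil k^{2-8\delta}\rceil,\qquad \kappa:=\lfloor k^{1-5\delta}\rfloor,\qquad b:=\lfloor k^{4\delta}\rfloor,\qquad h:=\kappa b,
\]
\[
\mu:=\frac1{\log k},\qquad s:=\frac{\mu\kappa\sqrt b}{3\sqrt n},\qquad L:=\Big\lceil\frac{4(D+2)}\delta\Big\rceil,\qquad d:=\Big\lfloor\frac N{L+1}\Big\rfloor .
\]
The number $L$ is a constant, $s\sim k^\delta/(3\log k)$, and $T\le k^{D+2}$. Consequently,
\begin{equation}\label{eq:par}
\kappa=o(\sqrt n),\qquad nb=o(\sqrt d),\qquad (L+1)h\le k,\qquad 2\le s\le\sqrt h,\qquad T^{3/2}s^{-L}\to0 .
\end{equation}

Partition the assets into blocks $B_0,\dots,B_L$ with $|B_1|=\dots=|B_L|=d$. Independently for each $\ell$, choose a uniformly random \emph{pool} $J_\ell\subseteq B_\ell$ of size $nb$, and then a uniformly random \emph{basket} $S_\ell\subseteq J_\ell$ of size $h$. Put
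\[
u_\ell:=\one_{S_\ell}/\sqrt h,\qquad w_\ell:=\one_{J_\ell}/\sqrt h .
\]
The $u_\ell$ are orthonormal, and $w_\ell^\top u_j$ equals $1$ if $j=\ell$ and $0$ otherwise. For $0\le j\le L$, define
\[
G_j:=I_N+s\sum_{\ell=1}^jw_\ell u_{\ell-1}^\top .
\]
Finally, let
\[
G_*:=G_L-(-s)^{-L}u_0u_L^\top,\qquad v:=\sum_{\ell=0}^L(-s)^{-\ell}u_\ell .
\]

\begin{lemma}\label{lem:null}
The vector $v$ is $k$-sparse, $1+s^{-2L}\le\|v\|^2\le4/3$, and $G_*^\top v=0$. Every row of $G_*$ has squared norm at most $2$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:par}. Since $w_\ell^\top v=(-s)^{-\ell}$,
\[
G_L^\top v=v-\sum_{\ell=1}^L(-s)^{-(\ell-1)}u_{\ell-1}=(-s)^{-L}u_L .
\]
Together with $u_0^\top v=1$, this gives $G_*^\top v=0$. The squared norm of a row of $G_*$ is $1$, $1+s^2/h$ or $1+s^{-2L}/h$.
\end{proof}

The next lemma converts bits into Gaussian variables. It is the rejection kernel of \cite{MW,BBH}, and we include its short proof.

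\begin{lemma}\label{lem:kernel}
There is a polynomial-time randomized map from $\{0,1\}$ to $\R$ that sends $1$ to $\mathcal N(\mu,1)$ and sends a fair bit to a law within total variation distance $k^{-\omega(1)}$ of $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Let $f_a$ be the density of $\mathcal N(a,1)$, and put $\gamma:=\int(f_\mu-2f_0)_+$. The integrand vanishes to the left of $(\log2)/\mu+\mu/2$, so $\gamma\le\exp(-1/(8\mu^2))=k^{-\omega(1)}$. On input $1$, sample from $f_\mu$. On input $0$, sample from the density $f:=(2f_0-f_\mu)_+/(1+\gamma)$. We have $\int|f-(2f_0-f_\mu)|\le2\gamma$, so $(f+f_\mu)/2$ is within total variation distance $\gamma/2$ of $f_0$.

To sample from $f$, propose from $f_0$ and accept with probability $(1-f_\mu/(2f_0))_+$. Each trial succeeds with probability at least $1/2$, so stopping after $k$ trials adds an error of at most $2^{-k}$.
\end{proof}

The shocks will be observed through filters in time. Let $P_0,\dots,P_L\in\R^{T\times(T+1)}$ be deterministic matrices with $\|P_\ell\|\le1$. Let $\Xi\in\R^{(T+1)\times N}$ and $H\in\R^{T\times N}$ be standard, independent of each other and of the pools and baskets. A superscript $\ell$ selects the columns in $B_\ell$. For $G\in\R^{N\times N}$, define $R(G)\in\R^{T\times N}$ by
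\begin{equation}\label{eq:R}
R(G)^\ell:=P_\ell(\Xi G^\top)^\ell+(I_T-P_\ell P_\ell^\top)^{1/2}H^\ell,\qquad 0\le\ell\le L .
\end{equation}
The matrix $R(G_0)=R(I_N)$ is standard.

\begin{proposition}\label{prop:chain}
Suppose that Assumption~\ref{ass:bpc} holds and $\|P_\ell\|_F^2\le n$ for $1\le\ell\le L$. Then $R(G_L)$ is indistinguishable from a standard matrix.
\end{proposition}

The proof uses the reduction in Algorithm~\ref{alg:red}.

\begin{algorithm}[ht]
\caption{Embedding a Biclique Instance as the $j$th Coupling}\label{alg:red}
\begin{algorithmic}[1]
\STATE Input: an index $1\le j\le L$ and an $n\times d$ matrix of bits with columns indexed by $B_j$.
\STATE Apply Lemma~\ref{lem:kernel} independently to all entries to obtain $W\in\R^{n\times d}$.
\STATE Draw $\Xi^\ell$ and $H^\ell$ for $\ell\ne j$, the pools $J_0,\dots,J_{j-1}$, and the baskets $S_0,\dots,S_{j-2}$. Set $R^\ell:=R(G_{j-1})^\ell$ for $\ell\ne j$.
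\STATE Split $J_{j-1}$ uniformly at random into labelled cells $C_1,\dots,C_n$ of size $b$. Let $Z_0$ have the columns $b^{-1/2}\Xi\one_{C_i}$, $1\le i\le n$, and set $Z:=P_jZ_0/(3\sqrt n)$.
\STATE If $\|Z\|\le1$, set $R^j:=ZW+(I_T-ZZ^\top)^{1/2}H'$ with a fresh standard matrix $H'$. Otherwise set $R^j:=0$.
\STATE Output: $R$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Since $L$ is constant, it suffices to show for each $1\le j\le L$ that $R(G_{j-1})$ and $R(G_j)$ are indistinguishable.

These two matrices agree outside block $j$. Their common blocks do not involve $\Xi^j$, $H^j$, $J_j$ or $S_{j-1}$, so Line 3 is well defined. Block $j$ of $R(G_{j-1})$ is a standard matrix that is independent of all pools and baskets and of all $\Xi^\ell,H^\ell$ with $\ell\ne j$. Moreover,
\begin{equation}\label{eq:step}
R(G_j)^j=R(G_{j-1})^j+\frac sh\,P_j\,\Xi\one_{S_{j-1}}\one_{J_j}^\top,
\end{equation}
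where $\one_{J_j}$ is regarded as a vector indexed by $B_j$.

Run Algorithm~\ref{alg:red} on an instance of Assumption~\ref{ass:bpc} with $\kappa'=nb$. These parameters are admissible by \eqref{eq:par}. By Lemma~\ref{lem:kernel}, up to a total variation error $o(1)$,
\[
W=W_0+\chi\mu\one_K\one_J^\top .
\]
Here $\chi=0$ in the null case and $\chi=1$ in the planted case. The matrix $W_0$ is standard, the sets $K$ and $J$ are uniform of sizes $\kappa$ and $nb$, and the three are independent.

The cells are disjoint, so $Z_0$ is standard. The Chevet--Gordon inequality \cite[Proposition 10.1]{HMT} gives
\[
\E\|P_jZ_0\|\le\|P_j\|_F+\|P_j\|\sqrt n\le2\sqrt n .
\]
The map $Z_0\mapsto\|P_jZ_0\|$ is $1$-Lipschitz. By Gaussian concentration, $\|Z\|\le1$ except with probability $e^{-n/2}$. On that event,
\[
R^j=\Big[ZW_0+(I_T-ZZ^\top)^{1/2}H'\Big]+\chi\mu Z\one_K\one_J^\top .
\]
Conditionally on all variables other than $W_0$ and $H'$, the bracket is a standard matrix.

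Define $J_j:=J$ and $S_{j-1}:=\bigcup_{i\in K}C_i$. Given the variables drawn in Line 3, these sets are independent, $J_j$ is a uniform subset of $B_j$ of size $nb$, and $S_{j-1}$ is a uniform subset of $J_{j-1}$ of size $h$. Furthermore,
\[
\mu Z\one_K=\frac{\mu}{3\sqrt{nb}}\,P_j\,\Xi\one_{S_{j-1}}=\frac sh\,P_j\,\Xi\one_{S_{j-1}} .
\]
Comparing with \eqref{eq:step}, we see that the output is within total variation distance $o(1)$ of $R(G_{j-1+\chi})$. An efficient test between $R(G_{j-1})$ and $R(G_j)$ would therefore contradict Assumption~\ref{ass:bpc}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:chain} restricts the Frobenius norms of the filters and allows $T$ to be much larger than $n$. This is why the final threshold depends on $\theta T$ rather than on $T$.
\end{remark}

\section{Stage Two: Price Adjustment for Exact Mean Reversion}\label{sec:two}

We turn shocks into prices by a partial adjustment model in the spirit of \cite{AM}. Let $(\xi_t)$ and $(\zeta_t)$, $t\in\mathbb Z$, be independent standard vectors in $\R^N$. Fix $G\in\R^{N\times N}$ and a coordinate projection $\Pi$. We call the assets selected by $\Pi$ \emph{slow}. Put $y_t:=G\xi_t$, let $(U_t)$ be the stationary solution of
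\[
U_t=\rho U_{t-1}+\Pi(\sqrt\rho\,\zeta_t-y_t),
\]
and define the returns
\begin{equation}\label{eq:market}
r_t:=y_t+U_t-U_{t-1}=-\theta U_{t-1}+\sqrt\rho\,\Pi\zeta_t+(I_N-\Pi)y_t .
\end{equation}
Prices are thus a random walk with steps $y_t$ plus a stationary pricing error $U_t$. Solving the recursion gives
\begin{equation}\label{eq:slow}
\Pi r_t=\Pi\Big(\theta\sum_{j\ge0}\rho^jy_{t-1-j}+E_t-E_{t-1}\Big),\qquad E_t:=\sqrt\rho\sum_{j\ge0}\rho^j\zeta_{t-j}.
\end{equation}

To write this in the form \eqref{eq:R}, let the rows of $\Xi$, indexed by $0,\dots,T$, be the vectors
\[
\sqrt{1-\rho^2}\sum_{j\ge0}\rho^j\xi_{-j},\quad \xi_1,\quad\dots,\quad\xi_T .
\]
Then $\Xi$ is standard. Define $P\in\R^{T\times(T+1)}$ by $P_{t0}:=\theta\rho^{t-1}/\sqrt{1-\rho^2}$, by $P_{ti}:=\theta\rho^{t-1-i}$ for $1\le i<t$, and by $P_{ti}:=0$ for $i\ge t$. Let $\Gamma$ be the covariance matrix of one coordinate of $(E_t-E_{t-1})_{t=1}^T$.

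In the $T\times N$ matrix of returns, the columns of the slow assets are those of $P\Xi G^\top+\Gamma^{1/2}H$, where $H$ is standard and independent of $\Xi$. The remaining columns are those of $[0\ I_T]\,\Xi G^\top$.

\begin{lemma}\label{lem:filter}
We have $PP^\top+\Gamma=I_T$, $\ \|P\|_F^2\le\theta T$, $\ \Gamma\succeq I_T/(8T^2)$ and $\det\Gamma\ge\rho^T$.
\end{lemma}

\begin{proof}
Normalize spectral densities so that unit white noise has density $1$. Then $PP^\top$ and $\Gamma$ are the covariance matrices of stationary sequences with densities
\[
\frac{\theta^2}{|1-\rho e^{i\omega}|^2}\qquad\text{and}\qquad\frac{\rho\,|1-e^{i\omega}|^2}{|1-\rho e^{i\omega}|^2}.
\]
These sum to $1$, which proves the first claim. Next, $\|P\|_F^2=T\theta^2/(1-\rho^2)\le\theta T$.

Each coordinate of $(E_t)$ has spectral density at least $\rho/4\ge1/8$. For $a\in\R^T$, put $a_0=a_{T+1}=0$. Summation by parts and the Cauchy--Schwarz inequality give
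\[
a^\top\Gamma a\ge\frac18\sum_{t=0}^T(a_t-a_{t+1})^2\ge\frac{\max_ta_t^2}{8T}\ge\frac{\|a\|^2}{8T^2}.
\]
Finally, $\det\Gamma$ is the product of the successive conditional variances. Each is at least $\rho$, because $E_t-E_{t-1}$ contains the fresh term $\sqrt\rho\,\zeta_t$.
\end{proof}

\begin{lemma}\label{lem:class}
Suppose that every row of $G$ has squared norm at most $2$, and that $G^\top\beta=0$ for a $k$-sparse unit vector $\beta$. Then the market \eqref{eq:market} satisfies
\begin{equation}\label{eq:vol}
V_1(\beta)=\frac{2}{1+\rho}\Big(\rho\|\Pi\beta\|^2+\|G^\top\Pi\beta\|^2\Big).
\end{equation}
It belongs to $\Mcal(N,k,\theta,1/4)$ whenever this number lies in $[1/2,2]$. In particular, it does so when $\Pi=I_N$, and in that case $V_1(\beta)\le1$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be as in (A1). By \eqref{eq:market}, $g$ is the sum of $a^\top U_{t+j}$, for some vector $a$, and a linear function of $(\xi_i,\zeta_i)_{i>t+j}$. Hence $\Var g\ge\Var(a^\top U_{t+j})=\Var(a^\top U_t)$ and $\Cov(f,g)=\rho^j\Cov(f,a^\top U_t)$. This proves (A1).

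Over any window, the returns of one asset have covariance $\lambda PP^\top+\Gamma$ or $\lambda I$, where $\lambda\le2$ is the squared norm of its row of $G$. Both matrices are at most $2I$, which proves (A2).

Since $\beta^\top y_t=0$, we have $\beta^\top r_t=z_t-z_{t-1}$ with $z_t:=\beta^\top U_t$. This is an autoregression with coefficient $\rho$ and innovation variance $\rho\|\Pi\beta\|^2+\|G^\top\Pi\beta\|^2$. Now \eqref{eq:vol} follows from $V_1(\beta)=2\theta\Var(z_0)$. For $\Pi=I_N$, it gives $V_1(\beta)=2\rho/(1+\rho)\in[2/3,1]$.
\end{proof}

We can now combine the two stages.

\begin{proof}[Proof of Theorem~\ref{thm:hide}]
Draw the pools and baskets as in Section~\ref{sec:one}, and take $G=G_*$ and $\beta=v/\|v\|$ in \eqref{eq:market}. We consider two cases.
\begin{itemize}
\item[(a)] For the first assertion, all assets are slow.
\item[(b)] For the second assertion, only the assets in $B_0$ are slow.
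\end{itemize}

\emph{Membership in the class.} In case (a), this follows from Lemmas~\ref{lem:null} and~\ref{lem:class}. In case (b), $\Pi v=u_0$ and $G_*^\top u_0=u_0-(-s)^{-L}u_L$. By \eqref{eq:vol} and Lemma~\ref{lem:null},
\[
V_1(\beta)=\frac{2}{\|v\|^2}\Big(1+\frac{s^{-2L}}{1+\rho}\Big)\in[3/2,2],
\]
so Lemma~\ref{lem:class} applies again.

\emph{Indistinguishability.} By Lemma~\ref{lem:filter}, the matrix of returns has the law of $R(G_*)$ with $P_0=P$. For $\ell\ge1$, the filters are $P_\ell=P$ in case (a) and $P_\ell=[0\ I_T]$ in case (b). In both cases $\|P_\ell\|\le1$ and $\|P_\ell\|_F^2\le k^{2-\varepsilon}\le n$. By Proposition~\ref{prop:chain}, it remains to compare $R(G_*)$ with $R(G_L)$.

These matrices differ only in block $0$, and the difference is $-(-s)^{-L}P\Xi u_Lu_0^\top$. Condition on everything except $H^0$. In both matrices, block $0$ then has independent Gaussian columns with covariance $\Gamma$. By Pinsker's inequality and Lemma~\ref{lem:filter}, the conditional total variation distance is at most
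\[
\tfrac12s^{-L}\|\Gamma^{-1/2}P\Xi u_L\|\le\sqrt2\,Ts^{-L}\|\Xi u_L\| .
\]
The expectation of this bound is at most $2T^{3/2}s^{-L}$, which tends to zero by \eqref{eq:par}.

\emph{The form \eqref{eq:vecm} in case (b).} Let $\Pi':=\Pi-u_0u_0^\top$. This orthogonal projection satisfies $\Pi'G_*=G_*\Pi'=\Pi'$. Hence $(\Pi'r_t)$ depends only on the sequence $(\Pi'\xi_t,\Pi'\zeta_t)$. By \eqref{eq:slow} and the identity $PP^\top+\Gamma=I_T$, which holds for every $T$, it is Gaussian white noise with covariance $\Pi'$. The variables $u_0^\top U_t$, $u_0^\top\zeta_t$ and $(I_N-\Pi)y_t$ depend only on the complementary projections of $(\xi_t,\zeta_t)$, so they are independent of this white noise.

Since $v^\top U_t=u_0^\top U_t$, equation \eqref{eq:market} becomes
\[
r_t=-\theta u_0v^\top U_{t-1}+\nu_t,\qquad \nu_t:=\Pi'r_t+\sqrt\rho\,u_0u_0^\top\zeta_t+(I_N-\Pi)y_t .
\]
The vectors $\nu_t$, $t\ge1$, are independent and identically distributed, and they are independent of $v^\top U_0$. Their three summands are independent and nondegenerate on three complementary subspaces. For the last summand, this holds because $(I_N-\Pi)G_*=(I_N-\Pi)G_L$ and $G_L$ is unit triangular.

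Start the prices at $X_0:=u_0v^\top U_0$. Then $v^\top X_t=v^\top U_t$ for all $t\ge0$, and \eqref{eq:vecm} holds with $\alpha=-\theta\|v\|u_0$.
\end{proof}

\section{Lower Bounds for Portfolio Selection and Trading}\label{sec:lower}

We first show that an efficient method for selecting a portfolio would yield an efficient test.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $T':=\lfloor k^{2-\varepsilon}/\theta\rfloor\ge T$. Apply Theorem~\ref{thm:hide} with $\varepsilon/2$ in place of $\varepsilon$ and with $3T'$ observations. Run the given algorithm on the first $T$ returns to obtain $x$. Compute $\widehat\Sigma_q$ and $\widehat\Sigma_1$ from the last $T'$ returns, and accept if
\[
x^\top\widehat\Sigma_qx<\tfrac34\,x^\top\widehat\Sigma_1x .
\]
Note that $T'/q\to\infty$.

If the returns are standard, then $x$ is independent of the last $T'$ of them and $V_q(x)=V_1(x)$. Since $0.9/1.1>3/4$, Lemma~\ref{lem:conc} with $\tau=0.1$ shows that the test accepts with probability $o(1)$.

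Now fix a market in the class. By (A1), the canonical correlations between the first and the last $T'$ returns are at most $\rho^{T'}$. Their mutual information is therefore at most
\[
-\tfrac12NT'\log(1-\rho^{2T'})=o(1).
\]
By Pinsker's inequality, we may treat the two parts as independent at a cost of $o(1)$. Since $0.5\cdot1.1/0.9<3/4$, Lemma~\ref{lem:conc} shows that the test accepts with probability at least $\Prob(\VR_q(x)\le1/2)-o(1)$, uniformly over the class.

By Theorem~\ref{thm:hide}, the success probability averaged over the random market is $o(1)$. The same is then true for some sequence of markets.
\end{proof}

\begin{remark}
The same test can be applied to the portfolio of Theorem~\ref{thm:main}(ii) with $\eta=1/2$. For $N$ and $\theta$ as in \eqref{eq:regime} and $\theta T=\Theta(k^2\log N)$ with a large enough constant, it separates every market in $\Mcal(N,k,\theta,1/4)$ from independent standard random walks. Hence the exponent $2$ in Theorem~\ref{thm:hide} cannot be increased.
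\end{remark}

The statistical lower bound is a Fano-type argument in a simpler market.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $S$ be a uniformly random set of $k$ assets, and put $\beta=\one_S/\sqrt k$. Take $G=I_N-\beta\beta^\top$ and $\Pi=I_N$ in \eqref{eq:market}. This market is in the class by Lemma~\ref{lem:class}. Its returns orthogonal to $\beta$ are standard and independent of $(\beta^\top r_t)_{t=1}^T$, which has covariance $\Gamma$. By Lemma~\ref{lem:filter}, the Kullback--Leibler divergence of the returns from a standard matrix is
\[
\tfrac12\big(\tr\Gamma-T-\log\det\Gamma\big)\le-\tfrac T2\log\rho\le\theta T .
\]

A unit vector $x$ satisfies $V_q(x)\ge1-(\beta^\top x)^2$ and $V_1(x)\le1$. Success therefore requires $|\beta^\top x|\ge1/\sqrt2$. Let $F:=\{i:|x_i|>1/(4\sqrt k)\}$, so that $|F|\le16k$. Since
\[
|\beta^\top x|\le\sqrt{|S\cap F|/k}+\tfrac14,
\]
success implies $|S\cap F|\ge k/5$. If $x$ is independent of $S$, this event has probability at most $2^k(16k/N)^{k/5}\le N^{-k/10}$.

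Let $\pi$ be the probability of the same event when $x$ is the normalized output of the estimator. Compare the true joint law of $S$ and the returns with the law under which the returns are standard and independent of $S$. The data processing inequality gives
\[
\pi\cdot\frac k{10}\log N-\log2\le\theta T .
\]
Hence $\pi\le0.1$, and the success probability is at most $0.1$ for some $S$.
\end{proof}

Finally, a trader need not commit to one portfolio. A \emph{strategy} chooses a position $x_t\in\R^N$ with $\|x_t\|\le1$ before period $t$, and its cumulative profit is $\sum_{t=1}^Tx_t^\top r_t$. The positions may be dense and may depend nonlinearly on the past. We ignore transaction costs.

\begin{proposition}\label{prop:trade}
Suppose that Assumption~\ref{ass:bpc} and \eqref{eq:regime} hold, and draw the market as in Theorem~\ref{thm:hide}.
\begin{itemize}
\item[(i)] If $x_t$ is computed from $r_1,\dots,r_{t-1}$ in polynomial time, then for each fixed $a>0$ the profit exceeds $a\sqrt T$ with probability at most $e^{-a^2/2}+o(1)$.
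\item[(ii)] A trader who knows $\beta$ and the initial spread $z_0$ has a strategy on at most $k$ assets whose profit, in each of these markets, has mean at least $T\sqrt\theta/3$ and standard deviation at most $3\sqrt T$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For standard returns, successive conditioning gives $\E\exp(\lambda\sum_tx_t^\top r_t)\le e^{\lambda^2T/2}$ for all $\lambda$. The probability in question is then at most $e^{-a^2/2}$. The event can be tested in polynomial time, so Theorem~\ref{thm:hide} transfers the bound.

(ii) The trader can compute $z_{t-1}$ from the past returns. The position $x_t=-\operatorname{sign}(z_{t-1})\beta$ earns
\[
\theta\sum_{t=1}^T|z_{t-1}|-\sum_{t=1}^T\operatorname{sign}(z_{t-1})(z_t-\rho z_{t-1}).
\]
By \eqref{eq:beta} and (A3), $1/(4\theta)\le\Var(z_0)\le1/\theta$. The first term has mean at least $T\sqrt{\theta/(2\pi)}\ge T\sqrt\theta/3$. The covariance matrix of $(z_0,\dots,z_{T-1})$ has norm at most $2/\theta^2$, so the Gaussian Poincar\'e inequality bounds the variance of the first term by $2T$. The second term is a martingale with variance $T(1-\rho^2)\Var(z_0)\le2T$. The standard deviation of the profit is thus at most $2\sqrt{2T}\le3\sqrt T$.
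\end{proof}

When $\theta T$ is of order $k^{2-\varepsilon}$, the informed profit exceeds the scale $\sqrt T$ available to efficient traders by a factor of order $k^{1-\varepsilon/2}$.

\section{Conclusion}

For mixing Gaussian markets with a $k$-sparse mean-reverting portfolio of constant volatility, and for $N$ and $\theta$ in the polynomial range of \eqref{eq:regime}, the statistical threshold is of order $k\log N$ half-lives. Under the unbalanced bipartite planted clique conjecture, the computational threshold is $k^{2\pm o(1)}$ half-lives. The problem $(P)$ attains the first threshold, and its SDP relaxation attains the second with a possibly dense output.

The hard markets are constructed, so the result limits the guarantees an algorithm can have and does not rule out good performance on particular data. We have not derived the lower bound from the ordinary planted clique conjecture, treated $N$ much smaller than $k^4$, or shown that the factor $\phi^{-2}$ in Theorem~\ref{thm:main}(ii) is necessary as $\phi\to0$.

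\end{document}
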